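# Fitting exponential tilts in polynomial time for diffuse features and a fixed number of classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential tilt model of Maity et al. (2023) reweighs labeled source data to mimic an unlabeled target domain, even under concept drift. Fitting it is a non-convex problem that has so far been approached by local search. We give a polynomial-time algorithm when the number of classes $K$, the size of the tilts and the smallest class probability are fixed. The features must be bounded and *diffuse*, an anti-concentration condition that every distribution satisfies after a small random perturbation. The class conditionals are otherwise arbitrary and unknown, and the model need not be identifiable. The algorithm returns $\epsilon^{-O(K^2)}$ candidates, one of which is within $\epsilon$ of the true parameter. Given a source classifier, it selects a single tilt whose KL divergence from the target inputs is of the order of $\epsilon$ plus the classifier's error. The results extend to sub-Gaussian features with a fixed diffuseness parameter. Unless NP = RP, neither diffuseness nor the restriction to fixed $K$ can be dropped.

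## 1 Introduction

A model trained in one domain often has to be evaluated or fine-tuned in another, where no labels are available. Importance weights on the training samples make this possible, provided they can be learned. Maity et al. (2023) proposed to model the weights as a separate exponential tilt of each class. Their method, ExTRA, chooses the tilts that match the distribution of the target inputs. Unlike covariate shift, the model lets the decision boundary move. Unlike label shift, it lets the class conditionals change.

This flexibility costs convexity. The target inputs follow a mixture of $K$ tilted distributions, and the statistical guarantees for ExTRA concern a global maximizer of a mixture likelihood. The method itself runs stochastic gradient descent. Exhaustive search takes time exponential in the feature dimension $p$. Algorithms for learning parametric mixtures do not apply, because the distributions being tilted are arbitrary and are seen only through samples. In high dimension they cannot even be estimated.

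In this paper, we show that the model can nevertheless be fitted efficiently. Throughout, the tilts are bounded by a constant. For the positive results, $K$ and a lower bound on the source class probabilities are also constants. Our contributions are as follows.

- In Section 3 we describe a fitting method that needs no initialization and no estimate of the class conditionals.
- In Section 4 we prove that it outputs a list of $\epsilon^{-O(K^2)}$ parameters containing an $\epsilon$-accurate one. For bounded, $L$-diffuse features its cost is polynomial in $p$, $L$ and $1/\epsilon$. For sub-Gaussian features and fixed $L$ it is polynomial in $p$ and $1/\epsilon$. With an accurate source classifier, the list yields a near-global optimum of the ExTRA objective in the well-specified model.
- In Section 5 we prove that fitting is NP-hard for two classes without diffuseness, and for one diffuse feature when $K$ grows. We also show that without a classifier, a single accurate estimate can require exponentially many samples, even when the model is identifiable.

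## 2 Related work

**Exponential tilt models.** Maity et al. (2023) prove identifiability from anchor sets, which are regions occupied by a single class. They bound the error of the global maximizer under a strong convexity assumption. Variants of the model have since been used for missing outcomes (Maity, 2025), positive and unlabeled data (Liu et al., 2024), group-label shift (Cheng et al., 2025) and conformal prediction (Choi, 2026). Liu et al. recommend restarting their EM algorithm from several initial values, and Choi notes that numerical convergence does not ensure a global maximum. We know of no earlier global polynomial-time guarantee for class-wise tilts of unknown distributions. The special case of label shift is linear or convex (Lipton et al., 2018; Garg et al., 2020).

**Learning mixtures.** Mixtures of a fixed number of Gaussians are learnable in polynomial time (Moitra & Valiant, 2010; Belkin & Sinha, 2010). For spherical Gaussians, Suresh et al. (2014) search a low-dimensional subspace in time $\mathrm{poly}(p)(K/\epsilon)^{O(K^2)}$. Diakonikolas & Kane (2020) construct much smaller covers of the means. Identity-covariance mixtures are the case of our problem in which every source class is $N(0,I)$. In that case these results are stronger than ours, as they allow unbounded means. They rely on the known form of the components. Lee et al. (2024) learn a single exponential family distribution truncated to an unknown set, under structural assumptions on that set.

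**Tools.** Our first step is the boosting algorithm for multicalibration (Hébert-Johnson et al., 2018), in the low-degree form of Gopalan et al. (2022). The second adapts the greedy construction of D-optimal designs (Kiefer & Wolfowitz, 1960; Wynn, 1970). Finding ridge directions from Hessians goes back to Li (1992), and Fornasier et al. (2021) use linear spans of Hessians. Diffuseness abstracts a Gaussian inequality of Kane (2013), which Kelley & Meka (2021) extend to higher derivatives. We also use the random features of Kar & Karnick (2012). What is new is their combination into a computable, differentiable substitute for class probabilities that are neither learnable nor differentiable.

## 3 Fitting the exponential tilt model

**Notation.** Let $P$ and $Q$ be the source and target laws of $(X,Y)\in\mathcal X\times[K]$. The learner can sample from $P$ and from the marginal $Q_X$. The features $T=T(X)\in\mathbb R^p$ are given, and $\eta_k(x)=P(Y=k\mid X=x)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $\xi=(\theta_k,\alpha_k)_{k=1}^K$, let $|\xi|=\max_k\max\{\|\theta_k\|,|\alpha_k|\}$. The parameter set is $\Xi=\{\xi:|\xi|\le B\}$, where $B\ge1$.

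**The model.** A parameter $\xi$ defines weights and a reweighted input measure,
$$
\omega_\xi(t,k)=\exp(\theta_k^\top t+\alpha_k),\qquad Q_\xi(A)=\mathbb E_P\big[\omega_\xi(T,Y)\,1\{X\in A\}\big].
$$
Its misfit is $\Delta(\xi)=\|Q_\xi-Q_X\|_1$. We write $\xi^\circ$ for the normalized parameter, obtained by subtracting $\log\mathbb E_P\omega_\xi$ from every $\alpha_k$. The model is *well specified* if $dQ=\omega_{\xi^\star}dP$ for some $\xi^\star\in\Xi$. In that case $\Delta(\xi^\star)=0$.

Given a probabilistic classifier $\hat\eta$, ExTRA maximizes an empirical version of
$$
\mathfrak L(\hat\eta,\xi)=\mathbb E_{Q_X}\log\sum_k\hat\eta_k(X)\,\omega_\xi(T,k)-\log\mathbb E_P\,\omega_\xi(T,Y).
$$
In a well-specified model the optimality gap is a divergence:
$$
\mathfrak L(\eta,\xi^\star)-\mathfrak L(\eta,\xi)=\mathrm{KL}(Q_X\|Q_{\xi^\circ}).\tag{1}
$$

**Motivation for the method.** Pool the two domains with equal weights. Tag a source sample by $Z=Y$ and a target sample by $Z=0$. Let $\nu$ be the law of $(T,Z)$, and put $a_l(t)=\nu(Z=l\mid T=t)$ for $l=0,\dots,K$. With $u(t)=(-1,\omega_\xi(t,1),\dots,\omega_\xi(t,K))$, the equation $Q_\xi=Q_X$ implies $a(t)^\top u(t)=0$ almost everywhere.

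Suppose for a moment that $a$ were known and smooth. Fix a point, and let $\Pi$ project onto the orthogonal complement of the $K+1$ gradients $\nabla a_l$ at that point. Differentiating twice gives
$$
\sum_{k=1}^K a_ku_k\,(\Pi\theta_k)(\Pi\theta_k)^\top=-\sum_{l=0}^K u_l\,\Pi\,\nabla^2a_l\,\Pi .\tag{2}
$$
The right side lies in a known space of matrices of dimension at most $K+1$, so we can guess it. The terms on the left are positive semidefinite and cannot cancel. Each slope with $a_k>0$ is thereby confined to a subspace of dimension at most $2K+1$.

**The method.** The true $a$ may be an arbitrary measurable function, so we construct a replacement. One *round* of the method has three steps.

1. **Calibrate.** Learn a predictor $h$ of the tag that passes a polynomial number of moment tests. It may be far from $a$. Still, $h^\top u$ is small for every well-fitting tilt $u$.
2. **Smooth.** Greedily select polynomial vectors $W$ with $h^\top W\approx0$, until at typical points they nearly span all such vectors. A regularized projection $R(t)$ onto their orthogonal complement is a rational function of $t$. It satisfies $Ru\approx0$ and $Rh\approx h$.
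3. **Differentiate.** At a random source point $x$, use $t\mapsto R(t)h(x)$ in place of $a$ in (2), and enumerate the resulting subspaces.

Appendix A.2 specifies the round in full.

## 4 Theoretical properties of the method

From here on, $C$ and $c$ are positive constants that depend only on $K$, $B$ and the number $\pi_0$ below. They may change between occurrences. The notation $O(\cdot)$ hides absolute constants. The algorithm knows $B$, $\pi_0$ and the parameter $L$ below. Its running time counts operations on real numbers, with elementary functions and symmetric eigendecompositions available at polynomial cost.

### 4.1 Conditions on the source

**Definition 4.1 (diffuse features).** A random vector $T$ is *$L$-diffuse* if, for every $N\ge1$, every polynomial $g$ of degree at most $N$ and every $s>0$,
$$
\Pr\big(\|\nabla g(T)\|>s\,|g(T)|\big)\le LN^2/s .
$$

**Lemma 4.2.** Let $T_0$ be any random vector in $\mathbb R^p$.

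1. If $T=T_0+\sigma\gamma$, with $\gamma\sim N(0,I)$ independent of $T_0$, then $T$ is $16/\sigma$-diffuse.
2. If $T-T_0$ is independent of $T_0$ and has independent coordinates with densities at most $\rho$, then $T$ is $2\rho p^{3/2}$-diffuse.
3. If $T$ has a weakly differentiable density $f$ with $\int|\partial_if|\le\rho$ for all $i$, then $T$ is $\rho p^{3/2}$-diffuse.

**Assumption 4.3.** Under $P$, every class has probability at least $\pi_0>0$. The features are $L$-diffuse for some $L\ge1$, and $\mathbb E_P\exp(v^\top T)\le2\exp(\|v\|^2)$ for all $v$.

The last condition holds whenever $\|T\|\le1$. The assumption involves only the marginal laws of $T$ and $Y$, so their dependence is unrestricted.

### 4.2 Recovery of the tilt parameters

**Theorem 4.4.** Let Assumption 4.3 hold and let $\epsilon,\beta\in(0,1/2]$. There is a randomized algorithm that uses only samples from $P$ and $Q_X$ and outputs a list $\mathcal L\subset\Xi$ of size at most $C\epsilon^{-O(K^2)}\log(1/\beta)$, with the following guarantee. For each fixed $\xi\in\Xi$ with $\Delta(\xi)\le c(\epsilon/L)^{25}$,
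$$
\Pr\Big(\min_{\xi'\in\mathcal L}|\xi'-\xi|\le\epsilon\Big)\ge1-\beta .
$$

(a) If $\|T\|\le1$ almost surely under $P$, the algorithm uses $C(pL/\epsilon)^{O(1)}\log(1/\beta)$ samples and time $C(pL)^{O(1)}\epsilon^{-O(K^2)}\log(1/\beta)$.

(b) In general, it uses $C_Lp^{C_L}\epsilon^{-O(1)}\log(1/\beta)$ samples and time $C_Lp^{C_L}\epsilon^{-O(K^2)}\log(1/\beta)$. Here $C_L$ depends only on $K$, $B$, $\pi_0$ and $L$.

The theorem applies to $\xi^\star$ in every well-specified model, and it tolerates a small misspecification. It needs no anchor sets, separation, curvature or source classifier. Part (a) covers bounded features, the setting analyzed by Maity et al. (2023). By Lemma 4.2(2), bounded noise of inverse-polynomial magnitude makes $L$ polynomial. Part (a) is therefore a smoothed complexity bound in the spirit of Spielman & Teng (2004). Part (b) allows features of norm about $\sqrt p$.

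ExTRA takes a source classifier as input. With the same input, we can reduce the list to one estimate.

**Theorem 4.5.** Let Assumption 4.3 hold and let the model be well specified. Let $\hat\eta$ be a fixed probabilistic classifier, evaluated at unit cost, and put $\mathrm{err}=(\mathbb E_P\|\hat\eta(X)-\eta(X)\|_1^2)^{1/2}$. Within the sample and time bounds of Theorem 4.4, one can compute $\hat\xi\in\Xi$ and weights $\hat\omega$ for which the following hold with probability at least $1-\beta$.

(a) $\mathrm{KL}(Q_X\|Q_{\hat\xi^\circ})\le C(\epsilon+\mathrm{err})$.

(b) Suppose also that, for some $\mu\in(0,1]$, we have $\mathrm{KL}(Q_X\|Q_{\xi^\circ})\ge\mu|\xi^\circ-\xi^\star|^2$ for all $\xi\in\Xi$. Then
$$
|\hat\xi^\circ-\xi^\star|+\mathbb E_P|\hat\omega-\omega_{\xi^\star}|\le C\big(\sqrt{\epsilon/\mu}+\mathrm{err}/\mu\big).
$$

By (1), part (a) is a global optimality guarantee for the population objective. The growth condition in (b) is the strong convexity assumption of Maity et al. (2023), stated for normalized parameters. Part (b) recovers their linear dependence on the classifier's error with an efficient estimator. It needs polynomially more samples than their bound for the exact maximizer.

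**Target performance evaluation.** For every loss $|\ell|\le1$ we have $|\mathbb E_Q\ell-\mathbb E_P[\hat\omega\ell]|\le\mathbb E_P|\hat\omega-\omega_{\xi^\star}|$. Part (b) thus controls the bias of the reweighted risk for all models at once. This is the quantity needed for evaluation, model selection and fine-tuning.

## 5 Limits of efficient fitting

The two main restrictions above are needed even when $\eta$ is known exactly. The next theorem concerns ordinary randomized algorithms in the bit model.

**Theorem 5.1.** Consider well-specified instances with $\|T\|\le1$, $B=1$ and known $\eta$. Unless NP = RP, no algorithm finds $\hat\xi\in\Xi$ with $\mathrm{KL}(Q_X\|Q_{\hat\xi^\circ})\le\epsilon$, with probability at least $2/3$, in either of the following senses:

(a) in time $\mathrm{poly}(p,1/\epsilon)$, on all such instances with $K=2$ and balanced source classes;

(b) in time $\mathrm{poly}(K,1/\epsilon)$, on all such instances with $p=1$, $L=1$ and $\pi_0=1/(2K)$.

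One might hope that identifiability would let us shorten the list in Theorem 4.4 to one element. It does not.

**Proposition 5.2.** Let $p\ge3$, and let $\hat\theta_1$ be any estimator that uses $N$ samples in total from $P$ and $Q_X$. There is a well-specified instance with $K=2$, $B=1$, balanced source classes and $T\sim N(0,I)$ under $P$, in which $Y$ is a function of $T$ and
$$
\Pr\big(\|\hat\theta_1-\theta_1^\star\|\ge1\big)\ge\tfrac12-N^22^{-p}.
$$
Both classes have anchor sets with non-empty interior, so the instance is identifiable.

## 6 Conclusion

For a fixed number of classes, bounded tilts and non-negligible class probabilities, the exponential tilt model can be fitted in polynomial time from bounded diffuse features. The algorithm never learns the distributions being tilted. A source classifier is needed only to choose among its candidates.

The result has several limitations. The exponents and constants are large, and we make no claim about practical performance. Diffuseness excludes features that put positive mass on a hyperplane. The learner cannot simply add noise to obtain it, since the tilt assumption must hold for the perturbed features. We also leave open whether the sub-Gaussian case admits a running time polynomial in $L$, and whether the exponent $O(K^2)$ can be reduced.

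## A Proofs

We use the standard consequences of Assumption 4.3. For $q\ge1$, $(\mathbb E_P|v^\top T|^q)^{1/q}\le C\sqrt q\,\|v\|$. For vectors $v$ of bounded norm, $\mathbb E_Pe^{|v^\top T|}\le C$.

### A.1 Diffuse features

**Proof of Lemma 4.2.** For (1), we use the rotation argument of Kane (2013). Condition on $T_0$, let $\gamma'$ be an independent copy of $\gamma$, and put
$$
H(\vartheta)=g(T_0+\sigma\gamma\cos\vartheta+\sigma\gamma'\sin\vartheta).
$$
This is a real trigonometric polynomial of degree at most $N$. Unless it vanishes identically, $|H(\vartheta)|$ is a constant times $\prod_j|e^{i\vartheta}-y_j|$, with at most $2N$ complex roots $y_j$. Hence $|H'/H|\le\sum_j|e^{i\vartheta}-y_j|^{-1}$.

The inequality $|H'|>s'|H|$ therefore forces $e^{i\vartheta}$ to lie within $2N/s'$ of a root. A disc of radius $r$ covers at most a fraction $r$ of the unit circle. So for uniform $\vartheta$, the inequality has probability at most $4N^2/s'$.

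For each $\vartheta$, the pair $(H,H')$ has the law of $(g(T),\sigma\|\nabla g(T)\|\gamma_0)$, with $\gamma_0$ an independent standard normal. Since $\Pr(|\gamma_0|\ge1/2)\ge1/2$, taking $s'=\sigma s/2$ proves (1).

For (2) and (3), restrict $g$ to a line parallel to the $i$th axis. Factoring as above shows that the set $\{|\partial_ig|>s'|g|\}$ has length at most $2N^2/s'$ on that line. Under a density $f$, its probability is at most
$$
\frac{2N^2}{s'}\int\operatorname*{ess\,sup}_{t_i}f(t)\,dt_{-i}.
$$
The integral is at most $\rho$ in case (2), conditionally on $T_0$. It is at most $\rho/2$ in case (3). Take $s'=s/\sqrt p$ and sum over $i$. ∎

Diffuseness also controls Hessians. For Gaussians, such a bound is due to Kelley & Meka (2021).

**Lemma A.1.** Let $T$ be $L$-diffuse and let $g$ have degree at most $N$. With probability at least $1-9LN^2/s$,
$$
\|\nabla g(T)\|\le s|g(T)|\quad\text{and}\quad\|\nabla^2g(T)\|_F\le8s^2|g(T)|.
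$$

*Proof.* Let $v\sim N(0,I)$ be independent of $T$. For a fixed matrix $A$, we have $\mathbb E\|Av\|^4\le3\|A\|_F^4$. The Paley–Zygmund inequality then gives $\Pr(\|Av\|\ge\|A\|_F/2)\ge3/16$. Chebyshev's inequality gives $\Pr(|v^\top y|>4\|y\|)\le1/16$ for a fixed vector $y$.

So at any point where $\|\nabla^2g\|_F>8s\|\nabla g\|$, we have $\|\nabla^2g\,v\|>s|v^\top\nabla g|$ with probability at least $1/8$ over $v$. Apply Definition 4.1 to the polynomial $v^\top\nabla g$ and average over $v$. This shows that such points have probability at most $8LN^2/s$. Applying the definition to $g$ itself finishes the proof. ∎

### A.2 One round of the method

Put $n=K+1$, and index vectors in $\mathbb R^n$ by $0,\dots,K$. A round takes the following inputs:

- an accuracy $\varepsilon\in(0,1/2]$, an even degree $d\ge2$ and a number $M\ge1$;
- centers $\bar\theta_1,\dots,\bar\theta_K$ of norm at most $B$;
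- a map $\phi:\mathbb R^p\to\mathbb R^m$ whose coordinates are given products of at most $d$ linear forms. The empty product is $1$.

For a constant $c_0\le1$ chosen at the end of Step 3, set
$$
\tau=\frac{c_0\varepsilon^2}{L^2d^4},\qquad\Lambda(t)=\operatorname{diag}\big(1,e^{\bar\theta_1^\top t},\dots,e^{\bar\theta_K^\top t}\big).
$$
For the analysis, fix $\xi\in\Xi$ and let $z_k=\theta_k-\bar\theta_k$. Write $\exp_d(s)=\sum_{j\le d}s^j/j!$. Define $u_0=U_0=-1$ and
$$
u_k(t)=e^{\alpha_k}\exp(z_k^\top t),\qquad U_k(t)=e^{\alpha_k}\exp_d(z_k^\top t).
$$
Thus $(\Lambda u)_k=\omega_\xi(\cdot,k)$ for $k\ge1$. For every even $j\ge0$,
$$
e^{-|s|}\le\exp_j(s)\le e^{|s|}.\tag{3}
$$
For $s<0$, the lower bound holds because the Taylor remainder is negative. For $s\ge0$ it is immediate.

A matrix $w\in\mathbb R^{n\times m}$ defines the polynomial vector $W=w\phi$.

**Proposition A.2.** A round uses $C(mM/\tau)^{O(1)}$ samples and time $C(pmM/\tau)^{O(1)}\varepsilon^{-O(K^2)}$. It outputs at most $C\varepsilon^{-K(4K+3)}$ tuples of $K$ slopes, each of norm at most $B$.

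Suppose that Assumption 4.3 holds, that $\mathbb E_P\|\phi\|^2\le M^2$, and that $\Delta(\xi)\le c_1\tau^{12}$ for a sufficiently small constant $c_1$. Suppose also that some $W^\star=w^\star\phi$ satisfies
$$
\|w^\star\|_F\le M,\quad W^\star_0\equiv-1,\quad\mathbb E_P\|\Lambda(W^\star-u)\|^2\le\tau^6/2,\quad\mathbb E_P\|W^\star-U\|^2\le\tau^2.\tag{4}
$$
Then, with probability at least $1/2$, some output tuple satisfies $\max_k\|\hat\theta_k-\theta_k\|\le\varepsilon$.

*Proof.* Put $\kappa=\pi_0^2/10$. Choose a constant $C_1\ge1$ so that the set
$$
\Omega=\{t:\|\phi(t)\|\le C_1M,\ \max_k|\bar\theta_k^\top t|\le C_1\}
$$
has $P(T\notin\Omega)\le\kappa/10$. We write $\langle F\rangle=\mathbb E_P[1_\Omega(T)F(T)]$.

Steps 1 and 2 estimate expectations from fresh samples. The number of expectations, the bounds on their integrands and the inverse tolerances are all at most $C(mM/\tau)^{O(1)}$. By Hoeffding's inequality, the stated sample size makes all estimates accurate with probability at least $3/4$. We work on that event. Both loops are cut off at the iteration bounds proved below, so the cost bounds always hold.

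**Step 1: calibration.** Let $\Psi$ consist of the constant $1$ and all the functions
$$
1_\Omega\,\Lambda_{jj}\Lambda_{ll}\,\phi_i\phi_{i'}\big/(e^{C_1}C_1M)^2 .
$$
These are bounded by $1$ in absolute value. Let $\zeta=c\tau^6/(mM^4)$, with $c$ small. We construct a map $h$ from $\mathbb R^p$ to the probability simplex in $\mathbb R^n$ such that
$$
\big|\mathbb E_\nu\big[\psi\,h_j\,(h_l-1\{Z=l\})\big]\big|\le\zeta\qquad\text{for all }\psi\in\Psi\text{ and all }j,l.\tag{5}
$$

Start from a constant $h$, and estimate the expectations in (5) to within $\zeta/4$. If all estimates have magnitude at most $3\zeta/4$, stop. Otherwise, some expectation has a known sign $\varsigma$ and magnitude at least $\zeta/2$. Replace $h$ by the pointwise Euclidean projection of $h-\frac\zeta2\varsigma\psi h_je_l$ onto the simplex, and repeat.

The projection does not increase the distance to the vertex $e_Z$. Each update therefore lowers $\mathbb E_\nu\|h-e_Z\|^2$ by at least $\zeta^2/2-\zeta^2/4$. There are at most $8/\zeta^2$ updates, and $h$ is evaluated by replaying them.

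Set $b=\Lambda h$, a vector with non-negative entries. We claim that
$$
\langle(b^\top W^\star)^2\rangle\le4\tau^6,\qquad P(h_k(T)\ge\kappa)\ge\kappa\quad\text{for all }k\in[K].\tag{6}
$$

For the first claim, observe that $a^\top\Lambda u$ is the density, with respect to the $\nu$-law of $T$, of the image of $\frac12(Q_\xi-Q_X)$ under $T$. Hence $\mathbb E_\nu|a^\top\Lambda u|\le\Delta(\xi)/2$. Jensen's inequality gives $\mathbb E_\nu|a^\top\Lambda u|^3\le\mathbb E_\nu|(\Lambda u)_Z|^3\le C$. By Cauchy–Schwarz,
$$
\mathbb E_\nu(a^\top\Lambda u)^2\le C\sqrt{\Delta(\xi)}.
$$
Since $W_0^\star=u_0$, Jensen's inequality also gives
$$
\mathbb E_\nu\big(a^\top\Lambda(W^\star-u)\big)^2\le\tfrac12\mathbb E_P\|\Lambda(W^\star-u)\|^2\le\tau^6/4.
$$
So $\mathbb E_\nu(a^\top\Lambda W^\star)^2\le\tau^6$ if $c_1$ is small. Using $x^2\le y^2+2x(x-y)$, we obtain
$$
\mathbb E_\nu\big[1_\Omega(b^\top W^\star)^2\big]\le\tau^6+2\,\mathbb E_\nu\big[1_\Omega\,(h^\top\Lambda W^\star)\,((h-a)^\top\Lambda W^\star)\big].
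$$
The last expectation is a linear combination of the expectations in (5). The absolute values of its coefficients sum to
$$
(e^{C_1}C_1M)^2\Big(\sum_{l,i}|w^\star_{li}|\Big)^2\le CmM^4.
$$
By the choice of $\zeta$, it is at most $\tau^6/2$. The $P$-law of $T$ is at most twice its $\nu$-law, which proves the first claim.

For the second claim, take $\psi=1$ and $l=k$ in (5). Summing over $j$ gives $\mathbb E_\nu h_k\ge\pi_0/2-n\zeta\ge\pi_0/3$. Taking $j=k$ then gives
$$
\tfrac12\mathbb E_Ph_k\ge\mathbb E_\nu[h_k1\{Z=k\}]\ge\mathbb E_\nu h_k^2-\zeta\ge\pi_0^2/9-\zeta\ge\kappa .
$$
Since $h_k\le1$, the claim follows.

**Step 2: smoothing.** Set
$$
\lambda=\tau^3,\qquad J=\lceil C_1^2M^4/\lambda\rceil,\qquad\Gamma=5n\log(1+1/\lambda).
$$
We maintain a positive semidefinite $n\times n$ matrix polynomial $\Sigma(t)$, initially zero. For $W=w\phi$, define two quadratic forms:
$$
\mathsf N(w)=\frac{\|w\|_F^2}{M^2}+\langle\|W\|^2\rangle+\frac{\langle(b^\top W)^2\rangle}{\tau^6},\qquad\mathsf S(w)=\big\langle W^\top(\lambda I+\Sigma)^{-1}W\big\rangle .
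$$
By (3), (4) and (6), $\mathsf N(w^\star)\le C$.

Estimate each matrix entry of these forms to within $1/(2nmM^2)$. The estimated forms satisfy $|\hat{\mathsf N}-\mathsf N|\le\mathsf N/2$ and $|\hat{\mathsf S}-\mathsf S|\le\mathsf N/2$. Maximize $\hat{\mathsf S}(w)$ subject to $\hat{\mathsf N}(w)\le1/2$, which is an eigenvalue problem. If the maximum is at most $\Gamma$, stop. Otherwise, add $WW^\top/J$ to $\Sigma$ for the maximizer, and repeat.

At an update we have $\mathsf N(w)\le1$ and $\mathsf S(w)\ge\Gamma-1/2\ge\Gamma/2$. On $\Omega$ we have $\|W\|\le C_1M^2$, so $W^\top(\lambda I+\Sigma)^{-1}W/J\le1$. Consider the potential
$$
\Phi=\langle\log\det(I+\Sigma/\lambda)\rangle .
$$
By the matrix determinant lemma and the bound $\log(1+y)\ge y/2$ on $[0,1]$, each update increases $\Phi$ by at least $\Gamma/(4J)$. After at most $J$ updates, $\langle\operatorname{tr}\Sigma\rangle\le1$. Jensen's inequality then gives $\Phi\le n\log(1+1/\lambda)<\Gamma/4$. So the loop stops after fewer than $J$ updates.

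When it stops, $\langle b^\top\Sigma b\rangle\le\tau^6$, because every selected $w$ had $\mathsf N(w)\le1$. Moreover, $\hat{\mathsf S}\le2\Gamma\hat{\mathsf N}$, and hence $\mathsf S\le4\Gamma\mathsf N$. Define
$$
R(t)=\lambda\big(\lambda I+\Sigma(t)\big)^{-1}.
$$
Then $R^2\preceq R\preceq I$ and $(I-R)^2\preceq\Sigma/\lambda$. In particular,
$$
\langle\|RW^\star\|^2\rangle\le\lambda\,\mathsf S(w^\star)\le C\tau^3\log(1+\tau^{-3})\le C\tau^2.
$$
Combining these facts with (4), we get
$$
\langle\|RU\|^2\rangle\le C\tau^2,\qquad\langle\|Rb-b\|^2\rangle\le\tau^3.\tag{7}
$$

**Step 3: differentiation.** Draw $\lceil(2/\kappa)\log(4K)\rceil$ fresh source feature vectors. For each of them, say $x$, do the following.

1. Form $f(t)=R(t)b(x)$, with $b(x)$ held fixed. Compute its first two derivatives at $x$ from those of $\Sigma$.
2. Let $V$ be the span of the vectors $\nabla f_l(x)$, and let $\Pi$ project onto $V^\perp$. Let $\mathcal M$ be the span of the matrices $\Pi\nabla^2f_l(x)\Pi$. Both spaces have dimension at most $K+1$.
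3. Enumerate a $c_0\varepsilon^2$-net of the Frobenius ball of radius $C_2$ in $\mathcal M$. The constant $C_2$ is fixed below.
4. For each matrix $\hat G$ in the net, let $V'$ be spanned by eigenvectors for its $\min(K,p)$ largest eigenvalues. Enumerate an $\varepsilon/2$-net of the ball of radius $2B$ in $V+V'$.

Let $\mathcal Z$ be the set of all vectors enumerated in item 4. Using grids as nets,
$$
|\mathcal Z|\le C\varepsilon^{-2(K+1)}\varepsilon^{-(2K+1)}=C\varepsilon^{-(4K+3)}.
$$
The round outputs all tuples $(\bar\theta_k+\hat z_k)_{k\le K}$ with $\hat z_k\in\mathcal Z$, after projecting each slope onto the ball of radius $B$. This gives the stated list size and running time. It remains to show that $\mathcal Z$ contains a point within $\varepsilon$ of each $z_k$.

*Good points.* Condition on Steps 1 and 2. We can write $(RU)_l=g_l/g$, where $g=\det(\lambda I+\Sigma)>0$. All the polynomials $g,g_0,\dots,g_K$ have degree at most $2nd$, and none depends on $x$. Apply Lemma A.1 to each, with $s=CLd^2$. Outside an event of probability $\kappa/10$, all its conclusions hold at $x$. The quotient rule then gives
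$$
\|\nabla^2(g_l/g)\|_F\le(8+2+8+2)\,s^2\,|g_l/g|\qquad\text{at }x,\text{ for all }l.\tag{8}
$$
Call $x$ *good for $k$* if $h_k(x)\ge\kappa$, if (8) holds, and if
$$
x\in\Omega,\qquad\max_j|z_j^\top x|\le C,\qquad\|R(x)U(x)\|\le C\tau,\qquad\|f(x)-b(x)\|\le C\tau .
$$
For large $C$, each of the last three conditions fails on a part of $\Omega$ of probability at most $\kappa/10$. This follows from Markov's inequality, Assumption 4.3 and (7). By (6), $x$ is good for $k$ with probability at least $\kappa-5\kappa/10=\kappa/2$. So with probability at least $3/4$, every class has a good point among those drawn.

*Recovery at a good point.* Let $x$ be good for $k$. Put
$$
F(t)=f(t)^\top U(t)=b(x)^\top R(t)U(t).
$$
Since $\|b(x)\|\le e^{C_1}$, the second expression and (8) give $\|\nabla^2F(x)\|_F\le CL^2d^4\tau$.

Now differentiate the first expression. The cross terms vanish after projection, because $\Pi\nabla f_l(x)=0$. Therefore
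$$
\Pi\nabla^2F(x)\Pi=\sum_{l=0}^KU_l(x)\,\Pi\nabla^2f_l(x)\Pi+\sum_{j=1}^Kf_j(x)\,e^{\alpha_j}\exp_{d-2}(z_j^\top x)\,(\Pi z_j)(\Pi z_j)^\top .
$$
The first sum belongs to $\mathcal M$. The second is within $C\tau$, in Frobenius norm, of
$$
G=\sum_{j=1}^Kb_j(x)\,e^{\alpha_j}\exp_{d-2}(z_j^\top x)\,(\Pi z_j)(\Pi z_j)^\top .
$$
Thus $G$ is within $CL^2d^4\tau=Cc_0\varepsilon^2$ of $\mathcal M$.

By (3), all coefficients in $G$ are non-negative and bounded. This gives $\|G\|_F\le C_2$, which fixes $C_2$. The $k$th coefficient is at least a constant $c_2>0$, because $b_k(x)\ge\kappa e^{-C_1}$.

The projection of $G$ onto $\mathcal M$ has norm at most $C_2$. Hence some $\hat G$ in the net satisfies $\|\hat G-G\|_F\le C_3c_0\varepsilon^2$. None of $c_2$, $C_2$ and $C_3$ depends on $c_0$.

Let $v$ be a unit vector orthogonal to the corresponding $V+V'$, if there is one. Since $G$ is positive semidefinite of rank at most $K$, Weyl's inequality gives $v^\top\hat Gv\le C_3c_0\varepsilon^2$. Since $\Pi v=v$, it follows that
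$$
c_2\,(v^\top z_k)^2\le v^\top Gv\le2C_3c_0\varepsilon^2.
$$
Choose $c_0\le c_2/(8C_3)$. Then $z_k$ is within $\varepsilon/2$ of $V+V'$. As $\|z_k\|\le2B$, it is within $\varepsilon$ of $\mathcal Z$.

The final projection onto the ball of radius $B$ cannot increase the distance to $\theta_k$. The overall success probability is at least $(3/4)^2>1/2$. ∎

### A.3 Proof of Theorem 4.4

It suffices to approximate the slopes. Appending an $\epsilon$-grid of intercepts multiplies the list size by at most $C\epsilon^{-K}$.

**Part (a).** We use one round, with zero centers and $\varepsilon=\epsilon$. Then $\Lambda=I$. On the unit ball, $\|U-u\|\le CB^{d+1}/(d+1)!$. Since $d^{12}B^{d+1}/(d+1)!\le Ce^{-d}$, some even $d\le C\log(2L/\epsilon)$ makes $\|U-u\|\le\tau^3/4$.

Let $\phi$ consist of the constant $1$ and the random features
$$
\phi_{j,i}(t)=\prod_{q=1}^j s_{j,i,q}^\top t,\qquad1\le j\le d,\quad1\le i\le m_0.
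$$
Here the $s_{j,i,q}$ are independent and uniform on $\{\pm1\}^p$, and $m=1+dm_0$. Averaging over the signs gives
$$
\mathbb E\,\phi_{j,i}(\theta)\phi_{j,i}(t)=(\theta^\top t)^j,\qquad\mathbb E\,\phi_{j,i}(\theta)^2\phi_{j,i}(t)^2\le(3\|\theta\|^2\|t\|^2)^j .
$$
Take $W_0^\star=-1$ and
$$
W_k^\star(t)=e^{\alpha_k}\Big(1+\sum_{j=1}^d\frac1{j!\,m_0}\sum_{i=1}^{m_0}\phi_{j,i}(\theta_k)\phi_{j,i}(t)\Big).
$$
This is an unbiased estimate of $U_k(t)$. On the unit ball its variance is at most $e^{2B}m_0^{-1}\sum_j(3B^2)^j/(j!)^2$.

Thus $\mathbb E_P\|W^\star-U\|^2$, $\|w^\star\|_F^2$ and $\mathbb E_P\|\phi\|^2$ have expectations at most $C/m_0$, $C$ and $m$, respectively. With probability at least $1/2$, none exceeds six times its bound. Take $m_0=\lceil C\tau^{-6}\rceil$ and $M^2=Cm$. On that event $\mathbb E_P\|W^\star-U\|^2\le\tau^6/16$, and (4) holds.

Finally, $\tau^{12}=c_0^{12}(\epsilon/L)^{24}d^{-48}\ge c(\epsilon/L)^{25}$. So the misfit condition of the theorem implies that of Proposition A.2. One run succeeds with probability at least $1/4$. Taking the union of $O(\log(1/\beta))$ independent runs proves (a).

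**Part (b).** Let $\phi(t)=(t^{\otimes j})_{0\le j\le d}$ and $W^\star=U$. Then $m\le(p+1)^d$ and $\|w^\star\|_F\le C$, and we may take $M^2=(Cdp)^d$.

Suppose that all $\|z_k\|\le r\le B$. We have $|e^s-\exp_d(s)|\le|s|^{d+1}e^{|s|}/(d+1)!$. Cauchy–Schwarz and the sub-Gaussian moment bounds give
$$
\mathbb E_P\|\Lambda(U-u)\|^2\le C\big(Cr/\sqrt d\big)^{2(d+1)}.
$$
Condition (4) asks for this to be at most $\tau^6/2=c\,\varepsilon^{12}L^{-12}d^{-24}$. A single even degree $d$ with $12\le d\le C\log(2L)$ achieves this in both of the following cases:

- $r=B$ and $\varepsilon=1/2$;
- $r\le1/2$ and $\varepsilon\ge r^2$, where we use $r^{2(d+1)}\le\varepsilon^{12}$.

Set $\varepsilon_j=\max\{2^{-2^j},\epsilon\}$ for $j=0,\dots,j^\star$, where $j^\star$ is the first index with $\varepsilon_j=\epsilon$. Stage $0$ runs a round with zero centers and accuracy $1/2$. Stage $j\ge1$ runs a round with accuracy $\varepsilon_j$, centered at each tuple output by stage $j-1$.

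All rounds in a stage share one fresh batch of samples. This is enough, since only the round at one accurate center has to succeed. The misfit condition holds at every stage, as in part (a). By Proposition A.2 and induction, the last list contains an $\epsilon$-accurate tuple with probability at least $2^{-j^\star-1}$.

We have $2^{j^\star}\le2\log_2(1/\epsilon)$ and $\prod_j\varepsilon_j\ge\epsilon^3$. The number of tuples generated is therefore at most
$$
C^{j^\star+1}\epsilon^{-3K(4K+3)}\le C\epsilon^{-O(K^2)}.
$$
Taking the union of $O(\log(1/\epsilon)\log(1/\beta))$ independent runs proves (b). ∎

### A.4 Proof of Theorem 4.5

Assumption 4.3 and Jensen's inequality give $c\le\mathbb E_P\omega_\xi\le C$ on $\Xi$. Hence $|\xi^\circ|\le C$ there.

Let $|\xi|\le C$, let $|\dot\xi|\le1$, and put $\dot\ell_k=\dot\theta_k^\top T+\dot\alpha_k$. The derivative of $\mathfrak L(\hat\eta,\cdot)$ at $\xi$ in direction $\dot\xi$ is
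$$
\mathbb E_{Q_X}\sum_k\hat v_k\dot\ell_k-\mathbb E_P[\omega_{\xi^\circ}\dot\ell_Y],\qquad\hat v_k=\frac{\hat\eta_k\,\omega_\xi(T,k)}{\sum_j\hat\eta_j\,\omega_\xi(T,j)}.
$$
Since $dQ_X/dP_X\le\max_k\omega_{\xi^\star}(T,k)$, this derivative is bounded by $C$. So $\mathfrak L(\hat\eta,\cdot)$ is $C$-Lipschitz on this set.

Let $v$ be defined like $\hat v$, with $\eta$ in place of $\hat\eta$. Then
$$
\|\hat v-v\|_1\le2\,\|\hat\eta-\eta\|_1\,\frac{\max_k\omega_\xi(T,k)}{\min_k\omega_\xi(T,k)}.
$$
By Cauchy–Schwarz, $\mathfrak L(\hat\eta,\cdot)-\mathfrak L(\eta,\cdot)$ is $(C\,\mathrm{err})$-Lipschitz on the same set.

Run Theorem 4.4 with failure probability $\beta/2$. On $\Xi$, both integrands in $\mathfrak L(\hat\eta,\xi)$ have variance at most $C$. For the first, this holds because its absolute value is at most $\max_k|\theta_k^\top T+\alpha_k|$. Use median-of-means estimates from $C\epsilon^{-2}\log(|\mathcal L|/\beta)$ further samples. With probability at least $1-\beta/2$, they give both terms of the objective to within $\epsilon$ for all $\xi\in\mathcal L$.

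Let $\hat\xi$ maximize the estimated objective over $\mathcal L$. Let $\hat\omega$ be $\omega_{\hat\xi}$ divided by its estimated source mean. Some element of $\mathcal L$ is within $\epsilon$ of $\xi^\star$, and normalization does not change $\mathfrak L$. Hence
$$
\mathfrak L(\hat\eta,\hat\xi^\circ)\ge\mathfrak L(\hat\eta,\xi^\star)-C\epsilon .
$$
By (1) and the second Lipschitz bound,
$$
\mathrm{KL}(Q_X\|Q_{\hat\xi^\circ})\le C\epsilon+C\,\mathrm{err}\,|\hat\xi^\circ-\xi^\star|.
$$
This proves (a), since $|\hat\xi^\circ-\xi^\star|\le C$.

Under the growth condition, the left side is at least $\mu|\hat\xi^\circ-\xi^\star|^2$. Solving the quadratic inequality bounds the parameter error as in (b). The mean value theorem gives $\mathbb E_P|\hat\omega-\omega_{\xi^\star}|\le C(\epsilon+|\hat\xi^\circ-\xi^\star|)$, which completes (b). ∎

### A.5 Proof of Theorem 5.1

We reduce from monotone 2-in-4 satisfiability, which is NP-complete by the dichotomy theorem of Schaefer (1978). An instance is a set of quadruples $I\in[N]^4$. A solution is a vector $s\in\{\pm1\}^N$ with $\sum_{i\in I}s_i=0$ for every quadruple, counting multiplicities. We may assume that $N$ is large.

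For each instance we construct distributions that can be sampled efficiently, up to negligible rounding error, without knowing a solution. If a solution exists, the model is well specified, and any good fit reveals a solution. Running the fitting algorithm with a time limit and checking its answer would then put the problem in RP. All constants in this proof are absolute.

**Part (a).** Let $p=N$ and $t_I=\frac14\sum_{i\in I}e_i$. Let $X$ be a uniform index into the list of $O(p^4)$ vectors $0$, $\pm e_i$, $\pm t_I$, and let $T$ be the indexed vector. Let $Y$ be an independent fair coin.

Put $r=\cosh(1/p)$ at the entries $\pm e_i$, and $r=1$ at all other entries. Define $dQ_X/dP_X=r/\mathbb E_Pr$. A solution $s$ gives an exact fit in $\Xi$, namely $\theta_1=-\theta_2=s/p$ and $\alpha_1=\alpha_2=-\log\mathbb E_Pr$.

Now let $\xi\in\Xi$ have divergence at most $\epsilon=p^{-14}$. By Pinsker's inequality, at every entry $t$ of the list,
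$$
w_1e^{\theta_1^\top t}+w_2e^{\theta_2^\top t}=r+O(p^{-3}).
$$
Here $w_k=e^{\alpha_k}\mathbb E_Pr/(2\mathbb E_P\omega_\xi)$ is bounded above and below by positive constants. The entries $0$ and $\pm e_i$ give
$$
w_1+w_2=1+O(p^{-3}),\qquad\sum_kw_k\sinh\theta_{ki}=O(p^{-3}),
$$
$$
\sum_kw_k(\cosh\theta_{ki}-1)=\tfrac12p^{-2}+O(p^{-3}).
$$
The last equation forces $\theta_{ki}=O(1/p)$. Expanding, we get $\sum_kw_k\theta_{ki}=O(p^{-3})$ and $\sum_kw_k\theta_{ki}^2=p^{-2}+O(p^{-3})$. Eliminating $\theta_{2i}$ gives
$$
|\theta_{1i}|=\sqrt{w_2/w_1}\;p^{-1}\big(1+O(1/p)\big)\qquad\text{for every }i.
$$
The entries $\pm t_I$ give $\sum_kw_k(\cosh(\theta_k^\top t_I)-1)=O(p^{-3})$. Hence $\theta_1^\top t_I=O(p^{-3/2})$, and so $\sum_{i\in I}\operatorname{sign}\theta_{1i}=O(p^{-1/2})$. This sum is an integer, so it vanishes for large $p$. Thus $\operatorname{sign}\theta_1$ is a solution.

**Part (b).** Create two classes $i$ and $i'$ for each variable, so that $K=2N$. Let $X=(T,A)$, where $T$ is uniform on $[-1,1]$ and independent of $A$. With probability $1/2$, $A$ is a uniformly chosen pair $(i,i')$. Otherwise it is a uniformly chosen quadruple of the instance. Given $X$, let $Y$ be a uniform entry of $A$.

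Every class has probability at least $1/(2K)$, and $T$ is $1$-diffuse by Lemma 4.2(2). Define $dQ_X/dP_X=\cosh(T)/\sinh1$. A solution $s$ gives an exact fit, with $\theta_i=-\theta_{i'}=s_i$ and all intercepts equal to $-\log\sinh1$.

Let $\xi\in\Xi$ have divergence at most $\epsilon=N^{-10}$. Write $u_k(t)=\sinh(1)\,\omega_{\xi^\circ}(t,k)=w_ke^{\theta_kt}$. The pairs $(w_k,\theta_k)$ lie in a fixed compact subset of $(0,\infty)\times[-1,1]$. Every value of $A$ has probability at least $1/(2N^4)$. By Pinsker's inequality, the average of the $u_k$ over the entries of any $A$ is within $O(1/N)$ of $\cosh$ in $L^1[-1,1]$.

Distinct exponentials are linearly independent. So the exact equation $u_i+u_{i'}=2\cosh$ forces $\{u_i,u_{i'}\}=\{e^t,e^{-t}\}$. By compactness, $u_i$ is within $o(1)$ of $e^{s_it}$ in $L^1$, uniformly in $i$, where $s_i=\operatorname{sign}\theta_i$. For each quadruple $I$, the function
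$$
\frac14\sum_{i\in I}e^{s_it}-\cosh t=\frac14\Big(\sum_{i\in I}s_i\Big)\sinh t
$$
therefore has norm $o(1)$. Thus $s$ is a solution for large $N$. ∎

### A.6 Proof of Proposition 5.2

Draw a uniform function $\chi:\{\pm1\}^{p-2}\to\{\pm1\}$ and an independent uniform sign $\varsigma$. Under $P$, let $X=T\sim N(0,I)$ and put
$$
S=\operatorname{sign}(T_2)\,\chi(\operatorname{sign}T_3,\dots,\operatorname{sign}T_p).
$$
Set $Y=1$ if $S=1$, and $Y=2$ otherwise. The two classes have probability $1/2$ each and occupy disjoint unions of orthants. Take $\theta_1^\star=-\theta_2^\star=\varsigma e_1$ and $\alpha_1^\star=\alpha_2^\star=-1/2$.

Under $Q$, the coordinates $T_2,\dots,T_p$ remain standard normal. Given them, $T_1\sim N(\varsigma S,1)$.

With probability at least $1-N^22^{1-p}$, the $N$ samples have distinct sign patterns in coordinates $3,\dots,p$. Condition on coordinates $2,\dots,p$ of all samples, on this event. The values of $S$ are then independent uniform signs, and they are unobserved for the target samples. So the conditional law of the data does not depend on $\varsigma$.

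No vector is at distance less than $1$ from both $e_1$ and $-e_1$. The failure probability, averaged over $(\chi,\varsigma)$, is therefore at least $\frac12(1-N^22^{1-p})$. Some fixed choice of $(\chi,\varsigma)$ has at least this failure probability. ∎
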